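# A Converse Razumikhin Theorem: Input-to-State Stability of Nonlinear Time-Delay Systems under Replay Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which nonlinear time-delay systems, with or without delay-dependent impulses, possess a Razumikhin function. The systems are time-invariant, Lipschitz on bounded sets, and satisfy the usual piecewise continuity assumption. Razumikhin functions are time-invariant and must contract at impulses. We prove that such a function exists if and only if the system remains input-to-state stable (ISS) when additional impulses may, at arbitrary times, replay a recent state value or inject an external one. Time is read from a clock that is replayed with the state and whose stored readings have bounded spread. This property is stronger than ordinary ISS. It is also equivalent to a geometric condition on compact sets, and to a linear Halanay inequality with prescribed rates for a $C^\infty$ function. We then characterize integral ISS (iISS) under replay, for general systems and for a class of bilinear-type systems. Two examples show that neither a Krasovskii functional nor stability for all time-varying delays yields a Razumikhin function.

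**Keywords:** Impulsive systems, time-delay, Razumikhin function, converse theorem, integral input-to-state stability, delay-dependent impulses.

## 1. Introduction

When measurements reach an impulsive controller late, the state after a jump depends on the past. Stability of such systems is usually established with a Lyapunov–Krasovskii functional or a Razumikhin function. The second method, introduced in [1] and reviewed in [2], needs only a function on $\mathbb R^n$. This function has to decrease when its present value is almost the largest in the recent history. The method is well suited to impulses, which act on the present value of the state. Even the functional criteria for delay-dependent impulses in [3, 4] split off a function part and compare its value after a jump with its maximum over the history.

For ordinary differential equations, ISS is equivalent to the existence of a Lyapunov function [5], and it implies iISS [6]. For time-delay systems there are converse theorems in terms of functionals (see the survey [7]). Razumikhin's method was extended to ISS in [8] and to hybrid systems with memory in [9], but as a sufficient condition only, and many stable systems have no Razumikhin function. It is therefore natural to ask which property of the solutions the method actually certifies. Efimov and Aleksandrov [10] relate the Razumikhin conditions to ISS for a class of retarded systems and obtain necessary conditions for their applicability. For delay difference equations, necessity is obtained in [11] by relaxing the Razumikhin conditions. To our knowledge, no solution-based characterization of the unrelaxed conditions is available for general nonlinear functional differential equations.

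We obtain such a characterization by means of delay-dependent impulses. Restoring an earlier value of the state, together with the clock, does no harm to an ISS ordinary differential equation. In a time-delay system, the restored value is combined with a different history. We show that Razumikhin's method applies exactly to the systems that tolerate this operation, together with resets to external values. For time-invariant systems satisfying assumptions (A1) and (A2) below, the results are as follows.

- A Razumikhin function that contracts at impulses exists if and only if the system is ISS under replay. It can then be chosen $C^\infty$ and satisfying a linear Halanay inequality [12] with any prescribed rates (Theorem 1). No linearity, homogeneity or monotonicity is assumed.
- A system is iISS under replay if and only if its unforced part has a Razumikhin function and bounded input energy gives bounded states under replay (Theorem 2).
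- If the unforced part is homogeneous of degree one and the input terms have bilinear growth, the boundedness condition is automatic (Theorem 3).

Example 1 also shows that Theorem 3(a) of [4], on arbitrary impulse sequences, does not hold as stated.

Several ideas come from earlier work. Our geometric condition is an analogue, for compact sets, of the network small-gain condition $\Gamma(s)\not\geq s$ of [13]. The ordered family of local functions in our construction is reminiscent of the patches in [14]. Solutions are built by proximal aiming [15]. The scheme of Theorem 2 follows the delay-free results [16, 17].

Section 2 gives the definitions. Section 3 contains the main theorems, and Section 4 applies them to bilinear-type systems. Examples are presented in Section 5 and conclusions in Section 6.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_s$ for the closed ball of radius $s$ about the origin, and $K^\delta=K+\mathbb B_\delta$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. *Piecewise continuous* means right continuous, with left limits, and with finitely many discontinuities on bounded intervals.

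For $r>0$, $\mathcal{PC}$ is the space of piecewise continuous functions $\phi:[-r,0]\to\mathbb R^n$ with the supremum norm $\|\phi\|_r$. A jump at $0$ is allowed, and $\mathcal{PC}^-$ consists of the functions without one. The subsets of functions with values in $K$ are $\mathcal{PC}(K)$ and $\mathcal{PC}^-(K)$. We set $x_t(\theta)=x(t+\theta)$. The function $x_{t^-}\in\mathcal{PC}^-$ agrees with $x_t$ except that $x_{t^-}(0)=x(t^-)$. For $V:\mathbb R^n\to\mathbb R^+$, let $\bar V(\phi)=\sup_{\theta\in[-r,0]}V(\phi(\theta))$.

We use the following elementary fact.

**(P)** If $K$ is compact and $\delta>0$, each $\phi\in\mathcal{PC}(K^\delta)$ is within $2\delta$ of a step function in $\mathcal{PC}(K)$. The step function can be chosen in $\mathcal{PC}^-$ if $\phi\in\mathcal{PC}^-$.

### 2.2. Problem Formulation

We study the system

$$
\begin{cases}\dot x(t)=f(x_t,w(t)), & t\neq t_k,\\ x(t_k)=g(x_{t_k^-},w(t_k^-)),\end{cases}\tag{1}
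$$

where $w$ is a piecewise continuous input with values in $\mathbb R^m$. The times $0<t_1<t_2<\cdots$ have no finite accumulation point, and $\ell_{\rm all}$ denotes the class of all such sequences. The following assumptions hold throughout.

**(A1)** The maps $f:\mathcal{PC}\times\mathbb R^m\to\mathbb R^n$ and $g:\mathcal{PC}^-\times\mathbb R^m\to\mathbb R^n$ are Lipschitz on bounded sets and vanish at $(0,0)$.

**(A2)** For every piecewise continuous $x$ and every $y\in\mathbb R^m$, the function $t\mapsto f(x_t,y)$ is piecewise continuous.

These assumptions admit both discrete and distributed delays. Solutions exist locally, are unique, and can be continued while they remain bounded (cf. [18]). To apply our results to an equation without impulses, take $g=0$. The *unforced system* is (1) with $f(\phi,y)$ and $g(\phi,y)$ replaced by $f(\phi,0)$ and $g(\phi,0)$.

The next definition is of the type used in [8, 9].

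**Definition 1.** A locally Lipschitz $V:\mathbb R^n\to\mathbb R^+$ is a *Razumikhin function* for (1) if there are $\alpha_1,\alpha_2,\pi,\chi\in\mathcal K_\infty$, with $\pi(s)<s$ for $s>0$, and a continuous positive definite $\alpha_3$, such that

(i) $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$;

(ii) $\nabla V(\phi(0))\cdot f(\phi,y)\le-\alpha_3(\|\phi(0)\|)$ whenever $\phi\in\mathcal{PC}$, $V$ is differentiable at $\phi(0)$, and $V(\phi(0))\ge\max\{\pi(\bar V(\phi)),\chi(\|y\|)\}$;

(iii) $V(g(\phi,y))\le\max\{\pi(\bar V(\phi)),\chi(\|y\|)\}$ for all $\phi\in\mathcal{PC}^-$ and $y\in\mathbb R^m$.

We now add two kinds of impulses to (1). Fix any $d>r$.

**Definition 2.** A *replay solution* is a piecewise continuous pair $(x,c):[-d,t^*]\to\mathbb R^n\times\mathbb R$ with $c(0)=0$ and finitely many impulse times $t_k>0$. For $t\ge0$ it satisfies $\dot x=f(x_t,w)$ and $\dot c=1$ between impulses. Each impulse is of one of three types:

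- *native*: $x(t_k)=g(x_{t_k^-},w(t_k^-))$;
- *replay*: $x(t_k)=x(t_k-d_k)$ and $c(t_k)=c(t_k-d_k)$, for some $d_k\in(0,d]$;
- *injection*: $x(t_k)=u_k$, for some $u_k\in\mathbb R^n$.

The *clock* $c$ must satisfy

$$|c(t)-c(t')|\le d\quad\text{whenever }|t-t'|\le d.\tag{2}$$

On $[-d,0)$, at native impulses and at injections, the clock is restricted by (2) only.

Thus the clock discounts the time lost in replays, and (2) prevents very stale values from being kept in memory. Restarting a replay solution at a later time, with the clock shifted to $0$, gives another replay solution.

Write $\varphi=x|_{[-d,0]}$, with supremum norm $\|\varphi\|_d$, and $c^+=\max\{c,0\}$. Let $U(t)$ be the largest $\|u_k\|$ injected up to time $t$, or $0$ if there is none. Given $\gamma\in\mathcal K_\infty$, put

$$\mathcal E(t)=\int_0^t\gamma(\|w(\theta)\|)\,d\theta+\sum_{t_k\le t,\ \text{native}}\gamma(\|w(t_k^-)\|),\qquad \mathcal N(t)=\mathcal E(t)+U(t).$$

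**Definition 3.** System (1) is *ISS under replay* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all replay solutions satisfy, for $t\geq0$,

$$\|x(t)\|\le\beta(\|\varphi\|_d,c^+(t))+\gamma\Big(\max\Big\{\sup_{[0,t]}\|w\|,\,U(t)\Big\}\Big).\tag{3}$$

It is *iISS under replay* if there are $\beta\in\mathcal{KL}$ and $\gamma,\sigma\in\mathcal K_\infty$ such that all replay solutions satisfy, for $t\geq0$,

$$\|x(t)\|\le\beta(\|\varphi\|_d,c^+(t))+\sigma(\mathcal N(t)).\tag{4}$$

Solutions of (1) are replay solutions with $c(t)=t$. Hence (3) and (4) imply uniform ISS and uniform iISS over $\ell_{\rm all}$ in the sense of [3, 4].

For a nonempty compact $K\subset\mathbb R^n$, a point $x\in K$ and $s\ge0$, define

$$\mathcal F(x,K,s)=\{f(\phi,y):\phi\in\mathcal{PC}(K),\ \phi(0)=x,\ \|y\|\le s\},$$

$$\mathcal G(K,s)=\mathbb B_s\cup\overline{\{g(\phi,y):\phi\in\mathcal{PC}^-(K),\ \|y\|\le s\}}.$$

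Both sets increase with $K$ and with $s$.

**Definition 4.** The set $K$ is *$s$-sustained* if

$$\sup_{v\in\mathcal F(x,K,s)}(z-x)\cdot v\ge0$$

whenever $z\in\mathbb R^n$ and $x$ is a point of $K$ nearest to $z$ with $x\notin\mathcal G(K,s)$.

In words, each exposed point of $K$ is either reproduced by an impulse or held in place by histories drawn from $K$.

## 3. Necessary and Sufficient Conditions for ISS and iISS

Our main result is the following.

**Theorem 1.** *Under (A1) and (A2), the following statements are equivalent.*

*(a) System (1) has a Razumikhin function.*

*(b) System (1) is ISS under replay.*

*(c) There is $\gamma\in\mathcal K_\infty$ such that, for all $s>0$, every $s$-sustained set lies in $\mathbb B_{\gamma(s)}$.*

*(d) For any $\mu,\rho>0$ there are $V\in C^\infty(\mathbb R^n)$ and $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$ such that condition (i) of Definition 1 holds and, for all $\phi$ and $y$,*

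$$\nabla V(\phi(0))\cdot f(\phi,y)\le-\mu V(\phi(0))+\max\{\rho\bar V(\phi),\chi(\|y\|)\},\tag{5}$$

$$V(g(\phi,y))\le\max\{\rho\bar V(\phi),\chi(\|y\|)\}.\tag{6}$$

The proof uses five lemmas. The first three construct $V$, and the last two concern replay solutions.

Fix $\mu>0$. A *cut* for $(K,s)$ is a smooth, compactly supported function $b\ge0$ whose support does not meet $\mathcal G(K,s)$ and which satisfies

$$\nabla b(x)\cdot v\le-\mu b(x)\qquad\text{for all }x\in K,\ v\in\mathcal F(x,K,s).$$

Applying the cut replaces $K$ by $K\cap\{b\le1\}$. A cut for $(K,s)$ is also a cut for $(K',s')$ whenever $K'\subset K$ and $s'\le s$. We say that $K$ can be *cut down* to $K'$ at level $s$ if finitely many successive cuts, each for the current set and $s$, turn $K$ into a subset of $K'$.

**Lemma 1.** *If $K$ is not $s$-sustained, there are $\delta>0$ and a cut $b$ for $(K^\delta,s)$ such that $b(x_0)>1$ for some $x_0\in K$.*

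*Proof.* There are $x_0\in K\setminus\mathcal G(K,s)$, a vector $\xi$ and $\eta>0$ such that $x_0$ is a point of $K$ nearest to $x_0+\xi$, and $\xi\cdot v\le-2\eta$ on $\mathcal F(x_0,K,s)$. The nearest point property gives $\xi\cdot(x-x_0)\le\frac12\|x-x_0\|^2$ on $K$. Define

$$q(x)=\varepsilon^2+\xi\cdot(x-x_0)-\|x-x_0\|^2.$$

Let $0<\delta\le\varepsilon$. By (P), each $\phi\in\mathcal{PC}(K^\delta)$ with $\|\phi(0)-x_0\|\le3\varepsilon$ is within $3\varepsilon$ of an element of $\mathcal{PC}(K)$ whose value at $0$ is $x_0$. By (A1), for small $\varepsilon$,

$$\nabla q(x)\cdot v\le-\eta\qquad\text{for }x\in K^\delta\cap(x_0+\mathbb B_{3\varepsilon}),\ v\in\mathcal F(x,K^\delta,s).$$

By (P) and (A1) again, $x_0+\mathbb B_{3\varepsilon}$ does not meet $\mathcal G(K^\delta,s)$ for small $\varepsilon$. Fix such an $\varepsilon$ with $4\mu\varepsilon^4\le\eta$. Then take $\delta$ so small that

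$$q(x)\le\tfrac32\varepsilon^2-\tfrac12\|x-x_0\|^2\qquad\text{on }K^\delta.$$

Let $\psi(\tau)=e^{-1/\tau}$ for $\tau>0$ and $\psi(\tau)=0$ otherwise. Let $\zeta\ge0$ be smooth, equal to $1$ on $x_0+\mathbb B_{2\varepsilon}$, and supported in $x_0+\mathbb B_{3\varepsilon}$. Put $b=2\zeta\,\psi(q)/\psi(\varepsilon^2)$, so that $b(x_0)=2$.

At points of $K^\delta$ where $q\le0$, both $b$ and $\nabla b$ vanish. At the other points of $K^\delta$ we have $\|x-x_0\|<2\varepsilon$ and $q\le2\varepsilon^2$. There,

$$\nabla b\cdot v=b\,q^{-2}\,\nabla q\cdot v\le-\frac{\eta}{4\varepsilon^4}\,b\le-\mu b.\qquad\square$$

**Lemma 2.** *Let $s\ge0$, and suppose every $s$-sustained set lies in the interior of $\mathbb B_{R'}$. Then every ball $\mathbb B_R$ can be cut down to $\mathbb B_{R'}$ at level $s$.*

*Proof.* Consider the family of sets obtained from $\mathbb B_R$ by finitely many cuts at level $s$. Its members are compact and contain $0$. The family is closed under finite intersections, because the cuts that produce one member can be applied to any other member. Let $K^*$ be the intersection of all members. By compactness, every neighborhood of $K^*$ contains a member.

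Suppose $K^*$ is not $s$-sustained. Lemma 1 gives a cut for $((K^*)^\delta,s)$ that removes a point of $K^*$. Applying it to a member contained in $(K^*)^\delta$ contradicts the definition of $K^*$. Therefore $K^*$ is $s$-sustained. It lies in the interior of $\mathbb B_{R'}$, and hence so does some member. $\square$

**Lemma 3.** *Let $(R_j)_{j\in\mathbb Z}$ and $(s_j)_{j\in\mathbb Z}$ be strictly increasing, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Suppose that, for each $j$, $\mathbb B_{R_{j+1}}$ can be cut down to $\mathbb B_{R_j}$ at level $s_j$. Then for every $\rho>0$ there is a function $V$ as in (d).*

*Proof.* Call the $j$-th finite sequence of cuts stage $j$. Enumerate all cuts as $(b_i)_{i\in\mathbb Z}$, so that higher stages have larger indices and, within a stage, earlier cuts have larger indices. Let $\hat s_i$ be the level of $b_i$, and put

$$K_i=\{x: b_l(x)\le1\text{ for all }l>i\}.$$

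Suppose $b_i$ belongs to stage $j$. A point outside $\mathbb B_{R_{j+1}}$ lies in $\mathbb B_{R_{j'+1}}\setminus\mathbb B_{R_{j'}}$ for some $j'>j$, and so it is removed in stage $j'$. Hence $K_i\subset\mathbb B_{R_{j+1}}$, and $K_i$ is contained in the set to which $b_i$ was applied. Moreover, $\mathbb B_{\hat s_i}\subset K_i\subset K_{i+1}$. Thus the $K_i$ are compact, their intersection is $\{0\}$, and

$$b_l\text{ is a cut for }(K_i,\hat s_i)\text{ whenever }l\ge i.\tag{7}$$

Let $n_l\ge1$ bound $b_l$, $\|\nabla b_l\|$ and all partial derivatives of $b_l$ of order at most $|l|$. Let $M_i$ bound $\|f(\phi,y)\|$ for $\phi\in\mathcal{PC}(K_i)$ and $\|y\|\le\hat s_i$. Define weights by $a_0=1$ and

$$a_i/a_{i-1}=2n_{i-1}\max\{1,(1+\mu+M_i)/\rho\},\qquad i\in\mathbb Z.$$

Then $a_i\ge2a_{i-1}$ and $a_in_i\ge2a_{i-1}n_{i-1}$. Consequently

$$(1+\mu+M_i)\sum_{l<i}a_ln_l\le\rho a_i.\tag{8}$$

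Set $V=\sum_l a_lb_l$. On a bounded set, the terms with large $l$ vanish. By (8), the remaining series converges uniformly with all its derivatives, so $V\in C^\infty$. We have $V(0)=0$, and $V>a_i$ outside $K_{i-1}$. Hence $V$ is positive definite and proper, which gives condition (i).

Each level occurs finitely often, and $a_i\to0$ as $i\to-\infty$. So there is $\chi\in\mathcal K_\infty$ with $\chi(\hat s_{i-1})\ge\rho a_i$ for all $i$.

Inequalities (5) and (6) are trivial at $(\phi,y)=(0,0)$. Otherwise, let $i$ be the least integer with $\phi\in\mathcal{PC}(K_i)$ and $\|y\|\le\hat s_i$. Then $\bar V(\phi)>a_i$ or $\|y\|>\hat s_{i-1}$, and in both cases

$$\rho a_i\le\max\{\rho\bar V(\phi),\chi(\|y\|)\}.$$

By (7), the terms with $l\ge i$ contribute nonpositively to $\nabla V\cdot f+\mu V$ at $\phi(0)$, and they vanish at $g(\phi,y)$. By (8), the terms with $l<i$ contribute at most $\rho a_i$ in each case. This proves (5) and (6). $\square$

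From now on let $\rho_0=e^{-d}/2$.

**Lemma 4.** *Let $(x,c)$ be a replay solution, let $V\ge0$ be $C^1$, and put $v(t)=V(x(t))$. Let $p\ge0$ be a constant and $\nu\ge0$ an integrable function. Suppose that*

$$\dot v\le-2v+\rho_0\bar V(x_t)+p+\nu(t)$$

*almost everywhere between impulses, and that $v(t_k)\le\rho_0\bar V(x_{t_k^-})+p$ at native impulses and injections. Then*

$$v(t)\le e^{d-c^+(t)}\sup_{[-d,0]}v+2p+\int_0^t\nu(\theta)\,d\theta.$$

*Proof.* Let $W(t)$ be the right-hand side with $p$ replaced by some $p'>p$, and with the integral taken as $0$ for $t<0$. By (2), $v<W$ on $[-d,0]$, and $W(t')\le e^dW(t)$ for $t'\in[t-d,t]$. We show that $v<W$ persists.

As long as it holds, $\rho_0\bar V(x_t)\le W(t)/2$. Between impulses we have $\dot W\ge-W+2p'+\nu$, and therefore $\dot W-\dot v\ge-2(W-v)$. So $W-v$ stays positive there. At a native impulse or an injection, $v(t_k)\le W(t_k)/2+p<W(t_k)$. At a replay, the clock is restored with the state, so

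$$v(t_k)=v(t_k-d_k)<W(t_k-d_k)\le W(t_k).$$

Letting $p'\downarrow p$ completes the proof. $\square$

The last lemma shows that a single replay solution can maintain a sustained set for an arbitrarily long clock time.

**Lemma 5.** *Let $K$ be $s$-sustained, $x^*\in K$, and $T,\varepsilon^*>0$. There is a replay solution with $\varphi$ valued in $K$, $\|w\|\le s$ and $\|u_k\|\le s$, such that $c(t)\ge T$ and $\|x(t)-x^*\|\le\varepsilon^*$ at some time $t\geq0$.*

*Proof.* Put $\tau=d/3$ and $\Delta=(d-r)/4$. For $\phi\in\mathcal{PC}(K^1)$ and $\|y\|\le s$, let $L\ge1$ be a Lipschitz constant of $f$ and $g$ in $\phi$, and let $M$ bound $\|f\|$. Set $C=9Le^{L\tau}$.

A *record* is a value $(x(t),c(t))$ already taken by the solution under construction. It is an *$(\varepsilon,a)$-copy* of $z$ if $\|x(t)-z\|\le\varepsilon$ and $c(t)=a$. The input is $0$ unless specified otherwise.

*Step 1: keeping records.* We assemble the solution from refresh blocks of length $\Delta$ and work blocks of length at most $r+\Delta$. Each work block is followed by a refresh block. In a refresh block, every record on a finite list is replayed.

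A record that occurs in a refresh block, or in the following work block, is at most $r+3\Delta<d$ old until the end of the next refresh block. Hence listed records can be replayed at any moment, and new records can be added to the list.

*Step 2: one phase.* Let $Z\subset K$ be finite and nonempty, and let $0<\varepsilon\le1/(2C)$. We construct a finite set $Z'$ with $Z\subset Z'\subset K$ and the following property. From $(\varepsilon,a)$-copies of the points of $Z'$, and a history in $K^1$, one can produce $(C\varepsilon,a+\tau)$-copies of the points of $Z$. Throughout this phase, $x\in K^1$ and $c\in[a,a+2\tau]$.

The set of pairs $(p,v)$ with $p\in K$ and $v\in\mathcal F(p,K,s)$ is bounded in $\mathbb R^{2n}$. By (P) and (A1), there is a finite library of pairs $(\phi,y)$, with $\phi\in\mathcal{PC}(K)$ a step function and $\|y\|\le s$, such that each $(p,v)$ has a library pair satisfying

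$$\|\phi(0)-p\|\le\varepsilon,\qquad\|f(\phi,y)-v\|\le\varepsilon.\tag{9}$$

Let $\hat\phi$ extend $\phi$ to the right by the constant $\phi(0)$. By (A2), we can choose $h=\tau/N$, with $N$ an integer, so small that

$$2h\le\min\{\tau,\Delta\},\qquad2Mh\le\varepsilon,\qquad\tau h(2+M^2)\le\varepsilon^2,$$

and $\|f(\hat\phi_t,y)-f(\phi,y)\|\le\varepsilon$ for all $t\in[0,h]$ and all library pairs. Successive impulses in this phase will be at most $2h$ apart. Between them, $x$ moves by at most $\varepsilon$ and $c$ by at most $\tau$.

The set $Z'$ consists of $Z$, the values of the library functions, and finitely many further points specified below. To *write* a step function $\phi$ with values in $Z'$ before time $t'$, we replay the copy of $\phi(\theta)$ at time $t'+\theta$. We do so for $\theta=-r$, for each discontinuity $\theta<0$ of $\phi$, and for enough further $\theta<0$ to keep the gaps below $2h$. Then

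$$\|x(t'+\theta)-\phi(\theta)\|\le2\varepsilon\qquad\text{for }\theta\in[-r,0).$$

*A backward polygon.* Fix $z_0\in Z$. Given $z_k$, let $p_k$ be a point of $K$ nearest to $z_k$. Stop if $p_k\in\mathcal G(K,s)$ or $k=N$. Otherwise, since $K$ is sustained, we can choose $v_k\in\mathcal F(p_k,K,s)$ with $(z_k-p_k)\cdot v_k\ge-h$. Put $z_{k+1}=z_k-hv_k$. Then

$$\|z_{k+1}-p_{k+1}\|^2\le\|z_k-p_k-hv_k\|^2\le\|z_k-p_k\|^2+h^2(2+M^2).$$

Hence $\|z_k-p_k\|\le\varepsilon$ for all $k$. Let $\kappa\le N$ be the last index.

We now produce records $(q_k,a+\tau-kh)$ for $k=\kappa,\dots,0$, each in at most one work block. Write $e_k=\|q_k-z_k\|$.

*The first record.* There are three cases.

- If $p_\kappa\notin\mathcal G(K,s)$, then $\kappa=N$. Include $p_\kappa$ in $Z'$ and use its copy.
- If $p_\kappa\in\mathbb B_s$, inject $p_\kappa$.
- Otherwise, choose a step function $\phi\in\mathcal{PC}^-(K)$ and $\|y\|\le s$ with $\|g(\phi,y)-p_\kappa\|\le\varepsilon$. Include the values of $\phi$ in $Z'$. Write $\phi$ while $w=y$, and then apply a native impulse.

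In the last two cases, set the clock to $a+\tau-\kappa h$. In every case, $e_\kappa\le(2L+2)\varepsilon\le4L\varepsilon$.

*The following records.* Suppose $q_{k+1}$ is available, and let $(\phi,y)$ be a library pair for $(p_k,v_k)$. Write $\phi$ before a time $t'$, replay $q_{k+1}$ at $t'$, and let the system flow with $w=y$ for time $2h$. Put $q_k=x(t'+h)$. For $t\in[0,h]$,

$$\|x(t'+t)-\phi(0)\|\le Mh+e_{k+1}+\|z_{k+1}-z_k\|+\|z_k-p_k\|+\varepsilon\le e_{k+1}+3\varepsilon.$$

Hence $\|x_{t'+t}-\hat\phi_t\|_r\le e_{k+1}+3\varepsilon$. By (9) and the choice of $h$,

$$\|\dot x(t'+t)-v_k\|\le L(e_{k+1}+3\varepsilon)+2\varepsilon\le L(e_{k+1}+5\varepsilon).$$

Since $z_k=z_{k+1}+hv_k$, it follows that $e_k+5\varepsilon\le(1+hL)(e_{k+1}+5\varepsilon)$. Therefore $e_k+5\varepsilon\le C\varepsilon$ for all $k$, and $q_0$ is the required copy of $z_0$. We repeat this construction for each point of $Z$.

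Every impulse lands within $C\varepsilon\le1/2$ of $K$, with a clock reading in $[a,a+\tau]$. So the solution cannot leave $K^1$, which justifies the use of $L$ and $M$. Also $c\in[a,a+2\tau]$ throughout.

*Step 3: iteration.* Take an integer $J\ge T/\tau$. Put $Z_J=\{x^*\}$ and $\varepsilon_J=\min\{\varepsilon^*,1/2\}$. For $j=J-1,\dots,0$, let $\varepsilon_j=\varepsilon_{j+1}/C$, and let $Z_j$ be the set that Step 2 associates with $Z_{j+1}$ and $\varepsilon_j$.

Let $\varphi$ be a step function with values in $Z_0$ that takes all these values on $[-\Delta,0]$, and let $c=0$ on $[-d,0]$. This serves as the first refresh block. Run the phases $j=0,\dots,J-1$ with $a=j\tau$, dropping the old records from the list after each phase. Add refresh blocks so that each phase lasts longer than $d$.

An interval of length $d$ then meets at most two consecutive phases. The clock varies on it by at most $3\tau=d$, so (2) holds. The last phase produces a copy of $x^*$ with clock reading $J\tau\ge T$. $\square$

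**Proof of Theorem 1.**

(a)$\Rightarrow$(c). Let $K$ be $s$-sustained, and put $\omega=\max_KV$. It suffices to show that $\omega\le\max\{\alpha_2(s),\chi(s)\}$. Suppose not. Then

$$\omega'=\max\{\pi(\omega),\alpha_2(s),\chi(s)\}<\omega,$$

and $V\le\omega'$ on $\mathcal G(K,s)$. Let $\eta>0$ be the minimum of $\alpha_3(\|x'\|)$ over the points $x'\in K^1$ with $V(x')\ge\omega'$.

Let $V_\varepsilon$ be a mollification of $V$ with kernel supported in $\mathbb B_\varepsilon$, and let $x$ maximize $V_\varepsilon$ on $K$. For small $\varepsilon$ we have $V>\omega'$ on $x+\mathbb B_\varepsilon$. In particular, $x\notin\mathcal G(K,s)$.

Take $\phi\in\mathcal{PC}(K)$ with $\phi(0)=x$, and $\|y\|\le s$. Replace the value $\phi(0)$ by a point $x'\in x+\mathbb B_\varepsilon$ at which $V$ is differentiable. Condition (ii) applies to the modified history. By (A1), for small $\varepsilon$ this gives $\nabla V(x')\cdot f(\phi,y)\le-\eta/2$, uniformly in $x'$, $\phi$ and $y$. Averaging over $x'$ yields

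$$\nabla V_\varepsilon(x)\cdot v\le-\eta/2\qquad\text{on }\mathcal F(x,K,s).$$

By maximality and Taylor's formula, there is $C>0$ such that $\nabla V_\varepsilon(x)\cdot(x''-x)\le C\|x''-x\|^2$ for all $x''\in K$. Hence $x$ is a point of $K$ nearest to $x+\nabla V_\varepsilon(x)/(2C)$. This contradicts Definition 4.

(c)$\Rightarrow$(d). Define $s_j$ for $j\in\mathbb Z$ by $s_0=1$ and $s_{j+1}=2s_j+\gamma(s_j)$, and put $R_j=s_{j+1}$. Lemma 2 verifies the hypothesis of Lemma 3, for any $\mu>0$.

(d)$\Rightarrow$(a). Take $\mu=2$, $\rho=1/2$, $\pi(s)=s/2$ and $\alpha_3=\alpha_1$.

(d)$\Rightarrow$(b). Take $\mu=2$ and $\rho=\rho_0$, and let $s=\max\{\sup_{[0,t]}\|w\|,U(t)\}$. Lemma 4, with $\nu=0$ and $p=\chi(s)+\alpha_2(s)$, gives

$$\alpha_1(\|x(t)\|)\le e^{d-c^+(t)}\alpha_2(\|\varphi\|_d)+2\chi(s)+2\alpha_2(s).$$

This implies (3).

(b)$\Rightarrow$(c). Let $K\subset\mathbb B_R$ be $s$-sustained and let $x^*\in K$. Lemma 5 and (3) give $\|x^*\|\le\varepsilon^*+\beta(R,T)+\gamma(s)$. Let $T\to\infty$ and $\varepsilon^*\to0$. $\square$

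**Remark 1.** Statement (a) does not involve $d$, so (b) holds for every $d>r$ as soon as it holds for one. By (d), nonsmooth functions and nonlinear gains $\pi$ do not enlarge the scope of Razumikhin's method, and Halanay's method has the same scope. The rates in (d) are arbitrary because $V$ need not have power-law bounds. Statement (c) supplies certificates of nonexistence. A $0$-sustained set is $s$-sustained for every $s$, so a single such set other than $\{0\}$ excludes all Razumikhin functions.

**Remark 2.** Suppose $g=0$ and $f$ depends only on $\phi(0)$ and $y$. Following the replays backward shows that $x(t)$ is the endpoint of an ordinary solution. That solution either starts at a value of $\varphi$ and lasts at least $c(t)-d$, or starts at $0$ or at an injected value. In this case (b) is ordinary ISS, and Theorem 1 reduces to the converse theorem of [5].

**Remark 3.** Suppose $f$ depends on $\phi$ only through $\phi(0),\phi(-r_1),\dots,\phi(-r_p)$. Testing (5) on step functions with just these values replaces $\bar V(\phi)$ by the maximum of $V$ over them. Take $\mu=1+\rho+p\rho e^r$ and

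$$V_2(\phi)=\rho e^r\sum_{i=1}^p\int_{-r_i}^0e^\theta V(\phi(\theta))\,d\theta.$$

Then $\mathrm D^+(V+V_2)\le-(V+V_2)+\chi(\|w\|)$ and $V_2\le p\rho e^r\bar V$. Thus, for discrete delays, a split functional of the kind assumed in [4] is necessary for ISS under replay. Its jump constant and its functional part can both be made arbitrarily small.

We turn to iISS.

**Theorem 2.** *Under (A1) and (A2), system (1) is iISS under replay if and only if both of the following hold.*

*(i) The unforced system has a Razumikhin function.*

*(ii) For some $\gamma\in\mathcal K_\infty$ and every $R>0$, the values $\|x(t)\|$ are bounded over all replay solutions and times with $\|\varphi\|_d\le R$ and $\mathcal N(t)\le R$.*

*Moreover, ISS under replay implies iISS under replay.*

*Proof.* For the last assertion, take $V$ from Theorem 1(d) with $\mu=2$ and $\rho=\rho_0$, and put $\gamma=\chi$. Lemma 4, with $\nu=\chi(\|w\|)$ and $p$ equal to $\alpha_2(U(t))$ plus the sum in $\mathcal E(t)$, gives (4).

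If (4) holds, then (ii) is immediate. With $w=0$, (4) says that the unforced system is ISS under replay, so (i) follows from Theorem 1.

Conversely, assume (i) and (ii). Take $V$ from Theorem 1(d) for the unforced system, with $\mu=2$ and $\rho=\rho_0$. By (A1), there is a continuous increasing $\Lambda\ge1$ such that, for $\|\phi\|_r\le R$, both

$$|\nabla V(\phi(0))\cdot(f(\phi,y)-f(\phi,0))|\quad\text{and}\quad|V(g(\phi,y))-V(g(\phi,0))|$$

are at most $\Lambda(R)\Lambda(\|y\|)\|y\|$. Enlarge $\gamma$ so that $\gamma(s)\ge\Lambda(s)s$; this preserves (ii). If $\|x\|\le R$ on $[-d,t]$, Lemma 4 gives

$$V(x(t))\le e^{d-c^+(t)}\alpha_2(\|\varphi\|_d)+2\alpha_2(U(t))+2\Lambda(R)\mathcal E(t).\tag{10}$$

By (ii) and (10), the bound in (ii) tends to $0$ with $R$. Hence there is $\sigma_0\in\mathcal K_\infty$, with $\sigma_0(s)\ge s$, such that

$$\|x(t)\|\le\sigma_0(\max\{\|\varphi\|_d,\mathcal N(t)\}).\tag{11}$$

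Put $\sigma(s)=\sigma_0(\max\{s,\alpha_1^{-1}(4\alpha_2(s))\})$. We claim that for all $R,\varepsilon>0$ there is $T$ such that

$$\|\varphi\|_d\le R,\ \ c(t)\ge T\quad\Longrightarrow\quad\|x(t)\|\le\max\{\varepsilon,\sigma(\mathcal N(t))\}.$$

If $\mathcal N(t)\ge R$, this follows from (11). Otherwise $\|x\|\le R'=\sigma_0(R)$ on $[-d,t]$. Let $\varepsilon'=\alpha_1(\sigma_0^{-1}(\varepsilon))/4$. Choose an integer $J\geq1$ and $T_0>2d$ with

$$2\Lambda(R')R/J\le\varepsilon',\qquad e^{3d-T_0}\alpha_2(R')\le\varepsilon',$$

and set $T=JT_0$.

For $0\le j\le J$, let $\tau_j\ge0$ be the first time at which $c\ge jT_0$. By (2), $c(\tau_j)\le jT_0+d$ and $\tau_{j+1}-\tau_j>d$. For some $j<J$ we have $\mathcal E(\tau_{j+1})-\mathcal E(\tau_j)\le R/J$. On $[\tau_{j+1}-d,\tau_{j+1}]$, the clock exceeds $c(\tau_j)$ by at least $T_0-2d$. Applying (10) from time $\tau_j$ gives, on that interval,

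$$V(x)\le2\varepsilon'+2\alpha_2(U(t))\le\max\{4\varepsilon',4\alpha_2(\mathcal N(t))\}.$$

Applying (11) from time $\tau_{j+1}$ now proves the claim.

Finally, consider the supremum of $\max\{\|x(t)\|-\sigma(\mathcal N(t)),0\}$ over $\|\varphi\|_d\le R$ and $c^+(t)\ge T$. It is monotone in $R$ and in $T$, is at most $\sigma_0(R)$, and tends to $0$ as $T\to\infty$. Any such function of $(R,T)$ is dominated by a $\mathcal{KL}$ function, which gives (4). $\square$

## 4. iISS of a Class of Bilinear-Type Systems

A delay-free bilinear system is iISS exactly when its linear part is stable [6]. We give a counterpart for systems (1) that satisfy the following hypotheses.

**(H1)** $f(\lambda\phi,0)=\lambda f(\phi,0)$ and $g(\lambda\phi,0)=\lambda g(\phi,0)$ for all $\lambda>0$.

**(H2)** For some $\gamma\in\mathcal K_\infty$, both $\|f(\phi,y)-f(\phi,0)\|$ and $\|g(\phi,y)-g(\phi,0)\|$ are at most $\gamma(\|y\|)(1+\|\phi\|_r)$.

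**Theorem 3.** *Under (A1), (A2), (H1) and (H2), the following statements are equivalent.*

*(a) System (1) is iISS under replay.*

*(b) The unforced system has a Razumikhin function.*

*(c) The only $0$-sustained set is $\{0\}$.*

*In particular, (c) implies uniform iISS over $\ell_{\rm all}$.*

*Proof.* Theorem 2 gives (a)$\Rightarrow$(b), and Remark 1 gives (b)$\Rightarrow$(c).

Assume (c), and fix $\mu>0$. By Lemma 2, $\mathbb B_2$ can be cut down to $\mathbb B_1$ at level $0$. The supports of these finitely many cuts miss some ball $\mathbb B_{s_0}$ with $s_0>0$. For the unforced system, they are therefore cuts at level $s_0$. By (H1), the rescaled functions $b(2^{-j}\,\cdot)$ cut $\mathbb B_{2^{j+1}}$ down to $\mathbb B_{2^j}$ at level $2^js_0$. Lemma 3 and Theorem 1 give (b).

Assume (b). It remains to verify condition (ii) of Theorem 2, with $\gamma$ from (H2). Take $V$ from Theorem 1(d) for the unforced system, with $\mu=2$ and $\rho=\rho_0$. Choose $C>1$ with $\alpha_1(C)>(e^d+2)\alpha_2(1)+1$. We claim that there is $\varepsilon_0\in(0,1]$ such that

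$$\lambda\ge\max\{1,\|\varphi\|_d,U(t)\},\quad\mathcal E(t)\le\varepsilon_0\quad\Longrightarrow\quad\|x(t)\|<C\lambda.\tag{12}$$

Otherwise, let $t$ be the first time at which $\|x(t)\|\ge C\lambda$. By (H1) and (H2), up to that time $x/\lambda$ satisfies the unforced equations with errors of size at most $(1+C)\gamma(\|w\|)$. It also stays in a ball that does not depend on $\lambda$. Lemma 4, applied to $V(\cdot/\lambda)$, gives

$$V(x(t)/\lambda)\le(e^d+2)\alpha_2(1)+2\kappa\varepsilon_0,$$

where $\kappa$ is independent of $\lambda$ and $\varepsilon_0$. This is a contradiction if $2\kappa\varepsilon_0\le1$.

Now let $\|\varphi\|_d\le R$ and $\mathcal N(t)\le R$. Divide $[0,t]$ at the successive first times at which $\mathcal E$ has increased by at least $\varepsilon_0$. There are at most $R/\varepsilon_0$ division times. Between them, (12) shows that $\max\{1,R,\sup\|x\|\}$ grows by a factor of at most $C$.

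Let $L$ satisfy $\|g(\phi,0)\|\le L\|\phi\|_r$; it exists by (A1) and (H1). An impulse at a division time multiplies the same quantity by at most $1+L+2R$. Hence $\|x(t)\|$ is bounded in terms of $R$ alone. $\square$

**Remark 4.** Theorem 3 covers the bilinear systems of [4], whose unforced part is

$$\dot x=Ax,\qquad x(t_k)=(I+D)x(t_k^-)+Ex(t_k-r_1),\qquad 0<r_1\le r.$$

For these systems, condition (c) involves only $A$, $D$ and $E$. Suppose $P>0$, $A^TP+PA<0$, and $\|I+D\|_P+\|E\|_P<1$ in the norm induced by $P$. Then $\sqrt{x^TPx}$ is a Razumikhin function for the unforced system. This confirms the strict case of [4, Theorem 4(ii)] without using the assertion refuted below.

## 5. Illustrative Examples

**Example 1.** Theorem 3(a) of [4] asserts uniform iISS over $\ell_{\rm all}$ under two main hypotheses. A functional $V_1(\phi(0))+V_2(\phi)$ decays exponentially along the unforced flow. The impulses, which may depend on $k$, satisfy

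$$V_1(x(t_k))\le\rho_1V_1(x(t_k^-))+\rho_2\bar V_1(x_{t_k^-})+\chi(\|w(t_k^-)\|),\qquad\rho_1+\rho_2<1.$$

Take $r=3$ and the scalar equation

$$\dot x(t)=-2x(t)-2x(t-1)-x(t-2).$$

Let $V_1(x)=x^2$ and

$$V_2(\phi)=\int_{-1}^0\big[\phi(\theta)^2+(\phi(\theta)+\phi(\theta-1))^2\big]\,d\theta+\frac14\int_{-2}^0(\theta+2)\phi(\theta)^2\,d\theta.$$

Then $V_2\le\frac72\int_{-2}^0\phi^2$, and direct differentiation gives

$$\mathrm D^+(V_1+V_2)=-\tfrac12\phi(0)^2-\big(\phi(0)+\phi(-1)+\phi(-2)\big)^2-\tfrac14\int_{-2}^0\phi^2\le-\tfrac1{14}(V_1+V_2).$$

However, $[-1,1]$ is $0$-sustained, because the velocities $\pm1$ are available at $\pm1$. So there is no Razumikhin function.

Even contractive impulses destabilize this equation. Let $T_j=3j+\frac1{10}$ and $m_j=x(T_j^-)$ for $j\ge0$, and impose

$$x(T_j+l/200)=-\tfrac45m_j\quad(l=0,\dots,399),\qquad x(T_j+2)=\tfrac45m_j.$$

These impulses satisfy the jump condition above with $\rho_1=0$ and $\rho_2=16/25$. Start from the initial function $1$. Then $m_0\ge1/2$, and $|x|\le2m_0$ before $T_0$.

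Suppose $m_j>0$ and $|x|\le2m_j$ on $[T_j-2,T_j)$. On $[T_j,T_j+2)$ we have $|\dot x|\le10m_j$, so $x\in[-0.85m_j,-0.75m_j]$. On $[T_j+2,T_{j+1})$, the term $-2x(t-1)-x(t-2)$ therefore lies in $[2.25m_j,2.55m_j]$. This gives $|x|\le1.275m_j$ on that interval, and

$$m_{j+1}\ge(1.125-0.325e^{-2})\,m_j>1.08\,m_j.$$

The induction continues, and the solution is unbounded. Thus [4, Theorem 3(a)] fails as stated. Its proof treats $V_2$ as though the impulse contracted it.

**Example 2.** Let $\zeta:\mathbb R^2\to[0,1]$ be smooth and supported in $[0.9,1.1]\times[0.4,0.6]$, with $\zeta(1,0.5)=1$. Consider

$$\dot x(t)=-x(t)+2\zeta\big(x(t),x(t-\tau(t))\big),\qquad0\le\tau(t)\le r.$$

Outside $[0.9,1.1]$ the equation is $\dot x=-x$. In particular, a solution that reaches $(-\infty,0.8]$ stays there. A solution that remains above $0.8$ on $[0,r]$ also satisfies $\dot x=-x$ after time $r$. Consequently,

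$$|x(t)|\le\tfrac{11}9e^{r-t}|x(0)|$$

for every $r$ and every measurable delay.

Nevertheless, for the constant delay $\tau=r$, the set $[0,1]$ is $0$-sustained. Its left endpoint belongs to $\mathcal G([0,1],0)$, and the velocity $1$ is available at its right endpoint. By Theorem 1, there is no Razumikhin function. Exponential stability for all bounded time-varying delays therefore cannot replace statement (b) of that theorem.

## 6. Conclusions

For time-invariant systems satisfying (A1) and (A2), Razumikhin functions that contract at impulses characterize ISS under replay. When no such function exists, the obstruction is a family of sustained compact sets that violates every gain bound. When one exists, it can be chosen smooth and satisfying a linear Halanay inequality. The same tools characterize iISS under replay, with a purely geometric criterion for bilinear-type systems.

We have not treated time-varying Razumikhin functions, or dwell-time classes in which the flow or the impulses are unstable. A description of the boundedness condition in Theorem 2 by a function on $\mathbb R^n$ is also left open.
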